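\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\tr}{^{\prime}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bet}{\boldsymbol\eta}

\title{On the accuracy of the normal approximation in sequential designs with any number of florets}
\author{Claude}
\date{Autonomous unpublished manuscript}

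\begin{document}
\maketitle

\begin{abstract}
The paper considers sequential designs of a tree structure, in which earlier outcomes determine which experiment, if any, comes next. Klimova and Rudas obtained the limiting normal distribution of the maximum likelihood estimator for a fixed tree and a growing number of independent subjects. Their theorem is strengthened here to a finite-sample approximation with absolute constants, which also covers designs without independent subjects. The standardized estimator is coupled with a standard normal vector so that every coordinate has an error of order $\sqrt{(\log n)/n}$, where $n$ is the expected number of applications of the treatment concerned. The bound for a treatment depends only on its own outcome probabilities and on the size and dispersion of its own exposure. The number of other treatments and the depth of the tree do not enter. The rate is shown to be the best possible, including the logarithm. For $N$ independent subjects, the approximation allows $o(N/\log N)$ treatments, and it can fail when their number is proportional to $N$.
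\end{abstract}

\noindent\textbf{Keywords:} Exposure size; Gaussian coupling; Maximum likelihood estimate; Response-adaptive design; Staged tree; Wasserstein distance.

\section{Introduction}\label{sectionIntro}

In many studies, the responses seen so far decide what is observed next. A vaccine is given again to those without an immune response, a therapy is replaced after a failure, or a patient is assigned to the treatment that worked for the previous one. Such a design can be drawn as a tree whose nodes are grouped into florets, that is, sets of experiments with a common outcome distribution. The resulting models are staged trees. They are curved exponential families (G\"orgen, Leonelli, \& Marigliano, 2022), and their maximum likelihood estimator (MLE) consists of the relative frequencies within florets (Duarte, Marigliano, \& Sturmfels, 2021). The number of experiments made in a floret, its \textit{exposure size}, is random. Klimova and Rudas (2025, Theorems 3.2 and 3.3) showed that when $N$ independent subjects pass through a fixed finite tree and $N\to\infty$, the floret-specific MLEs are asymptotically normal and independent. Each has the covariance of a multinomial sample whose size is the expected exposure size. Limit theorems of the same form hold for Markov chains (Anderson \& Goodman, 1957) and controlled Markov chains (Su, Banerjee, \& Klabjan, 2025).

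A limit theorem for a fixed tree does not say how large the exposure sizes must be when the tree is deep, the florets are many, or some of them are rarely reached. This paper answers that question. Let floret $f$ have outcome probabilities $\theta_{f1},\dots,\theta_{fJ_f}$ and expected exposure size $n_f$, and let $\bZ$ be the MLE standardized by the asymptotic covariance. The main result, Theorem~\ref{thMulti}, provides a standard normal vector $\bze$ with exponential tail bounds for every coordinate of $\bZ-\bze$. In particular, once the $n_f$ are not too small,
\begin{equation}\label{headline}
\E\|\bZ-\bze\|^2\le C\sum_f\frac{\log n_f}{n_f}\Big(J_f\rho_f+\sum_{j=1}^{J_f}\frac1{\theta_{fj}}\Big).
\end{equation}
Here $C$ is an absolute constant and $\rho_f$ measures the dispersion of the exposure to $f$. For independent subjects, $\rho_f$ can be taken to be three times the largest number of applications of the treatment to one subject. For a Markov allocation rule, it is a multiple of the mixing time. Theorem~\ref{thLower} shows that the dependence on $n_f$ and $\rho_f$ in Theorem~\ref{thMulti} cannot be improved.

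The closest quantitative results concern sums of independent vectors and martingales, and apply to the score. For a standardized sum of $N$ independent vectors in dimension $d$, the moment bounds on the quadratic Wasserstein distance are of order $d/\sqrt N$ at best (Zhai, 2018; Bonis, 2020; see also Fang, Su, Wang, \& Wang, 2026). The order $\sqrt{d/N}$ holds under a Poincar\'e inequality (Courtade, Fathi, \& Pananjady, 2019), which excludes discrete data. By comparison, (\ref{headline}) gives $\sqrt{d(\log N)/N}$ when the $n_f$ are of order $N$ and the other quantities are bounded. Coordinatewise Wasserstein bounds in the central limit theorem are studied by Ruan (2026). In general martingale bounds, the randomness of the total conditional variance enters through a square root (Fan \& Ma, 2020; Guo, 2024), which leads to the rate $n^{-1/4}$ when the exposure size fluctuates on the scale $\sqrt n$. Recent multivariate martingale bounds are given by Fang, Koike, and Su (2026) and Bonis (2026). Rates close to $n^{-1/2}$ in the weaker Wasserstein distance of order one were obtained by Dedecker, Merlev\`ede, and Rio (2022) in dimension one, under conditions on the expected future variance, and by Srikant (2024) for Markov chains in a fixed dimension. A coordinatewise bound that is free of the number of florets does not seem to have been available for response-adaptive designs.

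The proof borrows several ideas. Quantile coupling on dyadic blocks goes back to Koml\'os, Major, and Tusn\'ady (1975). Spending a fixed variance budget in portions is the idea behind the stabilizing weights of Hadad, Hirshberg, Zhan, Wager, and Athey (2021). The independence across florets is a discrete analogue of the theorem of Knight (1971), and is close to a result of Melfi and Page (2000). The step specific to this paper is the choice of blocks. Each floret is cut into blocks that use half of the exposure still expected, and the errors in the square roots of the block lengths then contract.

Section~\ref{sectionOne} sets up the framework and gives the upper and lower bounds for one floret. Section~\ref{sectionMulti} contains the main theorem and its consequences for covariances and confidence regions. Section~\ref{sectionExamples} applies the results to designs with many florets, and Section~\ref{sectionDiscussion} discusses their use and limitations. The longer proofs are collected in the Appendix.

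\section{Normal approximation for one-treatment sequential designs}\label{sectionOne}

A \textit{design} is a rooted tree whose non-terminal nodes, the experiments, are partitioned into florets $f=1,\dots,F$. An experiment in floret $f$ has $J_f\ge2$ outcomes, one for each emanating edge. Whatever happened before, they occur with positive probabilities $\bth_f=(\theta_{f1},\dots,\theta_{fJ_f})\tr$. The tree may be infinite, provided that the random path from the root to a leaf has a finite expected length.

The tree here describes the whole study, and the data are a single path. A study of $N$ independent subjects, as in Klimova and Rudas (2025), is obtained by attaching the tree of each subject to every leaf of the tree of the preceding one. Designs in which the treatment of a subject depends on the responses of earlier subjects are included as well.

The exposure size $\cS_f$ is the number of experiments of floret $f$ on the path, and $n_f=\E\cS_f$. The MLE $\hat\theta_{fj}$ is the fraction of these experiments with outcome $j$. If $\cS_f=0$, then $\hat\bth_f$ may be any probability vector. Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

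Some control of the exposure size is needed. If the first outcome decides whether $m$ or $3m$ experiments follow, the limit of the MLE as $m\to\infty$ is a mixture of normal distributions. For a node $v$, let $\E_v$ be the expectation for the path started at $v$. Let $Y_f$ be the number of experiments of floret $f$ on that path, $v$ included, and let $\mu_f(v)=\E_vY_f$.

\begin{definition}\label{defDispersion}
A number $\rho\ge1$ is a \textit{dispersion bound} for floret $f$ if, at every node $v$,
\[
\E_v\exp\Big\{\big(\sqrt{Y_f}-\sqrt{\mu_f(v)}\big)^2/\rho\Big\}\le2 .
\]
\end{definition}

Informally, the remaining exposure has a variance of at most about $\rho$ times its mean. Every floret of a finite design has a dispersion bound, and any number exceeding a dispersion bound is again one. For independent subjects, a bound can be read from the tree.

\begin{proposition}\label{propSubjects}
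Let a study consist of finitely many independent subjects, whose trees may differ. Suppose that from every node of every subject's tree, the expected number of experiments of floret $f$ still to be made on that subject is at most $r$, where $r\ge1$. Then $3r$ is a dispersion bound for $f$.
\end{proposition}

\begin{proof}
Fix $\lambda<1/r$ and put $\beta=\lambda/(1-r\lambda)$, so that $\beta=\lambda+\lambda\beta r$ and $\lambda\beta\ge0$. Let $s$ be the remaining exposure of one subject from a node $v$, and let $m=\E_vs\le r$. It is claimed that $\E_ve^{\lambda s}\le1+\beta m$. For a finite tree, use induction from the leaves. At a node outside $f$, the claim follows by averaging over the children. At a node in $f$,
\[
\E_ve^{\lambda s}\le e^\lambda\{1+\beta(m-1)\}\le\frac{1+\beta(m-1)}{1-\lambda}\le1+\beta m,
\]
where the last inequality is equivalent to $\lambda+\lambda\beta m\le\beta$. An infinite tree is handled by truncation and Fatou's lemma.

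By independence, at every node of the whole study, $\E_ve^{\lambda Y_f}\le e^{\beta\mu}$ with $\mu=\mu_f(v)$. One may assume $\mu>0$. Markov's inequality with $1-r\lambda=\sqrt{\mu/y}$ bounds $\Prob_v(Y_f\ge y)$ for $y>\mu$, and $\Prob_v(Y_f\le y)$ for $0<y<\mu$, by $\exp\{-(\sqrt y-\sqrt\mu)^2/r\}$. Thus $W=|\sqrt{Y_f}-\sqrt\mu|$ satisfies $\Prob_v(W^2>rx)\le2e^{-x}$, and
\begin{equation}\label{integrate}
\E_ve^{W^2/(3r)}\le1+\int_0^\infty\tfrac13e^{x/3}\cdot2e^{-x}\,dx=2 .
\end{equation}
\end{proof}

\begin{example}\label{exCalves}
In the study of dairy calves in Agresti (2002), as modelled by Klimova and Rudas (2025), every calf is exposed to an infection, and those that become infected are exposed once more. Here $\rho=6$ is a dispersion bound, for any number of calves and any infection probability. If a treatment with success probability $\theta_1$ is repeated until the first success, the tree is infinite, and $\rho=3/\theta_1$ is a dispersion bound. \qed
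\end{example}

The standardized MLE is defined next, with the floret index omitted. For $j=1,\dots,J-1$ and $l=1,\dots,J$, put
\begin{gather*}
\Theta_j=\theta_j+\dots+\theta_J,\qquad \pi_j=\theta_j/\Theta_j,\qquad \sigma_j^2=\Theta_j\pi_j(1-\pi_j),\\
\chi_j(l)=\big(1\{l=j\}-\pi_j1\{l\ge j\}\big)/\sigma_j .
\end{gather*}
Under $\bth$, each $\chi_j$ has mean $0$ and variance $1$, and $|\chi_j|\le1/\sigma_j$. These functions are orthogonal, because $\chi_j$ is constant on the support of $\chi_k$ for $j<k$. Also, $\sigma_j^{-2}\le\theta_j^{-1}+\theta_{j+1}^{-1}$. Define
\begin{equation}\label{defZ}
Z_j=\sqrt n\sum_{l=1}^J\chi_j(l)(\hat\theta_l-\theta_l),\qquad Z_j^*=\sqrt{\cS/n}\;Z_j .
\end{equation}
By Parseval's identity, $\sum_jZ_j^2=n\sum_l(\hat\theta_l-\theta_l)^2/\theta_l$. Therefore, up to a fixed orthogonal transformation, $(Z_j)$ is equal to $\sqrt n\,\boldsymbol\Sigma^{-1/2}(\hat{\tilde\bth}-\tilde\bth)$, where $\tilde\bth=(\theta_1,\dots,\theta_{J-1})\tr$ and $\boldsymbol\Sigma=diag(\tilde\bth)-\tilde\bth\tilde\bth\tr$.\footnote{The displayed covariance in Theorems 2.4 and 3.3 of Klimova and Rudas (2025) has $\boldsymbol1\boldsymbol1\tr\theta_J$ in place of $\tilde\bth\tilde\bth\tr$. Inverting their information matrix gives the form used here, which is also the one in their examples.} The version $Z_j^*$ uses the observed exposure size in place of the expected one.

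\begin{theorem}\label{thOne}
Let a one-floret design have a dispersion bound $\rho$, and let $\kappa_j^2=(\rho+\sigma_j^{-2})/n$. On an extension of the probability space, there is a vector $\bze\sim\mathcal N(\boldsymbol0,\mathbf I_{J-1})$ such that the following holds for each $j$ with $\kappa_j\le1/2$.
\begin{enumerate}[(i)]
\item For $1\le x\le1/(4\kappa_j^2)$,
\[
\Prob\Big\{|Z_j-\zeta_j|>C\kappa_j\sqrt{x\,(x+\log(1/\kappa_j))}\Big\}\le Ce^{-x}.
\]
\item If $n\ge8\rho\log n$, then $\E(Z_j-\zeta_j)^2\le C\kappa_j^2\log(1/\kappa_j)$.
\item Both statements remain true with $Z_j^*$ in place of $Z_j$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. The term $\sigma_j^{-2}/n$ is due to discreteness. In a binary design of fixed size, $Z_1$ lies on a lattice with spacing $1/(\sigma_1\sqrt n)$, so the mean squared error of any coupling is at least $c/(n\sigma_1^2)$ when $n\sigma_1^2\ge1$. The next theorem, also proved in the Appendix, shows that $\rho$ and the logarithm are needed too.

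\begin{theorem}\label{thLower}
For every $\rho\ge1$ and every integer $m\ge C\rho$, there is a finite one-floret design with $\bth=(1/2,1/2)\tr$, $m\le\cS\le2m$ and dispersion bound $\rho$, such that every coupling of $Z_1$ with a standard normal variable $\zeta$ satisfies
\[
\E(Z_1-\zeta)^2\ge c\,\kappa_1^2\log(1/\kappa_1).
\]
\end{theorem}

\noindent\textbf{Example \ref{exCalves} (revisited).} With $N$ calves and infection probability $\theta_1$, one has $n=N(1+\theta_1)$ and $Z_1=\sqrt n\,(\hat\theta_1-\theta_1)/\sqrt{\theta_1\theta_2}$. The error of the normal approximation is governed by $\kappa_1^2=\{6+1/(\theta_1\theta_2)\}/n$. It tends to zero whenever $N\theta_1\theta_2\to\infty$, even if $\theta_1$ changes with $N$. \qed

\section{Designs with several florets}\label{sectionMulti}

Consider now an arbitrary design. Let $\bZ=(Z_{fj})$ and $\bZ^*=(Z^*_{fj})$ consist of the variables (\ref{defZ}) of all florets. Their dimension is $d=\sum_f(J_f-1)$. The outcomes in one floret may determine the exposure to all the others, so the floret-specific estimators are dependent. Nevertheless, the normal vectors that approximate them can be chosen exactly independent, with no loss of accuracy.

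\begin{theorem}\label{thMulti}
Let the florets of a design have dispersion bounds $\rho_1,\dots,\rho_F$, and let
\[
\kappa_{fj}^2=\frac{\rho_f+\sigma_{fj}^{-2}}{n_f}.
\]
On an extension of the probability space, there is a vector $\bze\sim\mathcal N(\boldsymbol0,\mathbf I_d)$ such that the following holds for each $(f,j)$ with $\kappa_{fj}\le1/2$.
\begin{enumerate}[(i)]
\item For $1\le x\le1/(4\kappa_{fj}^2)$,
\[
\Prob\Big\{|Z_{fj}-\zeta_{fj}|>C\kappa_{fj}\sqrt{x\,(x+\log(1/\kappa_{fj}))}\Big\}\le Ce^{-x}.
\]
\item If $n_f\ge8\rho_f\log n_f$, then $\E(Z_{fj}-\zeta_{fj})^2\le C\kappa_{fj}^2\log(1/\kappa_{fj})$.
\item Both statements remain true with $Z^*_{fj}$ in place of $Z_{fj}$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. If $F$ designs from Theorem~\ref{thLower} are run one after another, each with its own floret, their dispersion bounds are unchanged. Hence the order in (ii) is attained in all coordinates at once, for every $F$.

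\begin{corollary}\label{corRegions}
Assume that $\kappa=\max_{f,j}\kappa_{fj}\le1/2$ and that $n_f\ge8\rho_f\log n_f$ for all $f$. Let $\Delta=\sum_{f,j}\kappa_{fj}^2\log(1/\kappa_{fj})$. Then the following statements hold for $\bZ$, and also for $\bZ^*$.
\begin{enumerate}[(i)]
\item If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of the covariance matrix of $\bZ$, then
\[
\|\E\bZ\|^2+\sum_{i=1}^d\big(\sqrt{\lambda_i}-1\big)^2\le\E\|\bZ-\bze\|^2\le C\Delta .
\]
\item The distribution function of $\|\bZ\|^2$ differs by at most $C\Delta^{1/3}$ from that of the chi-square distribution with $d$ degrees of freedom.
\item For every convex Borel set $A$, $|\Prob(\bZ\in A)-\Prob(\bze\in A)|\le C(\Delta\sqrt d)^{1/3}$.
\item For every rectangle $A$ with sides parallel to the axes,
\[
|\Prob(\bZ\in A)-\Prob(\bze\in A)|\le C\kappa\sqrt{\log(2d)}\,\log(d/\kappa).
\]
\end{enumerate}
\end{corollary}

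\begin{proof}
(i) The second inequality is obtained by summing Theorem~\ref{thMulti}(ii). For the first, project on an orthonormal basis of eigenvectors and use the triangle inequality for standard deviations.

(ii, iii) By (i), $\Prob(\|\bZ-\bze\|>\epsilon)\le C\Delta/\epsilon^2$. The density of $\|\bze\|$ is bounded by an absolute constant. By Ball (1993), the probability that $\bze$ is within $\epsilon$ of the boundary of a convex set is at most $Cd^{1/4}\epsilon$. The two errors are therefore at most $C(\epsilon+\Delta/\epsilon^2)$ and $C(d^{1/4}\epsilon+\Delta/\epsilon^2)$. Minimize over $\epsilon$.

(iv) Put $x=\log(ed/\kappa)$. If $x>1/(4\kappa^2)$, then $\kappa x>1/2$ and the claim is trivial. Otherwise, apply Theorem~\ref{thMulti}(i) and a union bound. Because $t^2\log(1/t)$ increases on $(0,1/2]$, they give $\max_{f,j}|Z_{fj}-\zeta_{fj}|\le C\kappa x$ outside an event of probability $C\kappa$. By Nazarov's inequality (Chernozhukov, Chetverikov, \& Kato, 2017, Lemma A.1), moving all faces of a rectangle by $\epsilon$ changes its standard normal probability by at most $C\epsilon\sqrt{\log(2d)}$.
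\end{proof}

Part (i) implies (\ref{headline}). For $N$ independent subjects on a fixed finite tree, Proposition~\ref{propSubjects} gives $\Delta=O((\log N)/N)$. This recovers the limit distribution and covariance in Theorems 3.2 and 3.3 of Klimova and Rudas (2025), now with a rate and with convergence of the actual covariance matrix. Their statement about the leaf probabilities follows by the delta method.

Theorem~\ref{thMulti} also applies when the study is one long dependent sequence.

\begin{proposition}\label{propMarkov}
Let a design consist of a fixed number of experiments, and let the floret of each experiment after the first be determined by the floret and the outcome of the preceding one. The successive florets then form a Markov chain with a transition matrix $P$. If any two rows of $P^\tau$ are at total variation distance at most $1/2$, for an integer $\tau\ge1$, then $300\tau$ is a dispersion bound for every floret.
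\end{proposition}

The proof is given in the Appendix.

\begin{example}
Under the play-the-winner rule, $N$ patients receive one of two treatments, with success probabilities $p_1,p_2\in(0,1)$. The treatment is kept after a success and changed after a failure. The rows of $P^\tau$ are at distance $|p_1+p_2-1|^\tau$, so there is a dispersion bound that does not depend on $N$. Both expected exposure sizes are of order $N$. Hence the two standardized estimates are within $O(\sqrt{(\log N)/N})$, in root mean square, of two independent standard normal variables. \qed
\end{example}

\section{Examples of designs with a large number of florets}\label{sectionExamples}

The first example concerns $N$ independent subjects and $F$ binary treatments. Suppose that each treatment is applied to a subject at most twice, that all success probabilities lie in $[0.1,0.9]$, and that $n_f\ge N/10$ for all $f$. The choice and order of treatments may depend in any way on the earlier responses of the subject. Then $\rho_f=6$, and for $N\ge C$,
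\[
\kappa^2\le C/N,\qquad \Delta\le CF(\log N)/N .
\]
The errors in Corollary~\ref{corRegions}(i, ii) vanish if $F\log N=o(N)$. The error on convex sets vanishes if $F^{3/2}\log N=o(N)$, whereas the general fourth-moment bound of Fang and Koike (2024), applied to the score, requires $F^{5/2}=o(N)$ up to logarithms. On rectangles, $F$ may be as large as $\exp\{o(N^{1/3})\}$. For balls and rectangles, comparable ranges are already known for sums of independent vectors (Fang \& Koike, 2024; Aronow \& Lopatto, 2026).

The condition $F\log N=o(N)$ is necessary up to the logarithm. Let each calf in Example~\ref{exCalves} undergo the two-step scheme for $F$ different infections, each with probability $1/2$. For one infection, $n=3N/2$ and $Z=\sqrt nX/\cS$, where $X$ is the number of exposures that led to an infection minus the number that did not. The contribution of one calf to $(X,\cS)$ is $(2,2)$, $(0,2)$ or $(-1,1)$, with probabilities $1/4$, $1/4$, $1/2$. Hence $\E X(\cS-n)=N/2=n/3$. From
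\[
\frac1\cS=\frac1n-\frac{\cS-n}{n^2}+\frac{(\cS-n)^2}{n^2\cS},\qquad \cS\ge N,\qquad \E|X|(\cS-n)^2=O(N^{3/2}),
\]
one obtains $\E Z=-1/(3\sqrt n)+O(1/N)$. The florets are independent here, so independent copies of the coupling in Theorem~\ref{thOne} may be used. The variance of $F^{-1/2}\sum_f(Z_f-\zeta_f)$ is then $O((\log N)/N)$. Consequently, if $F/n\to a>0$,
\[
\frac1{\sqrt F}\sum_{f=1}^FZ_f\overset{d}{\rightarrow}\mathcal N\big(-\sqrt a/3,\,1\big).
\]
The normal interval for the average infection probability has the wrong limiting coverage, although the interval for each single infection is asymptotically correct.

The second example has no independent subjects. A Markov chain on $F$ states is observed for $T$ transitions, and all transition probabilities are at least $1/(2F)$. Each state is a floret, and $d=F(F-1)$. Proposition~\ref{propMarkov} applies with $\tau=1$. Further, $n_f\ge(T-1)/(2F)$ and $\sigma_{fj}^{-2}\le4F$, so $\kappa^2\le CF^2/T$. The error on rectangles vanishes if $F^2\log^3T=o(T)$, that is, if the average count per possible transition grows faster than $\log^3T$. The mean squared error $\E\|\bZ-\bze\|^2$ vanishes if $F^4\log T=o(T)$.

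\section{Discussion and consequences for practice}\label{sectionDiscussion}

The paper showed that the block-diagonal normal approximation for the MLE holds in finite samples, with an error that can be assessed one floret at a time. When a study is planned, it is enough to check that the expected count of each outcome is large, and that each expected exposure size is large compared with its dispersion bound. For independent subjects, the second check needs only the largest number of repetitions of the treatment. Joint statements about many florets require the individual errors to be small in the aggregate, as specified in Corollary~\ref{corRegions}. The same bounds hold whether the true expected or the observed exposure sizes are used for standardization.

Some questions remain. The constants were not optimized and are not meant for numerical sample size calculations. The lower bound of Theorem~\ref{thLower} is proved for equally likely outcomes, in a design whose length is revised on the basis of the accumulated data. It does not show that the logarithm is needed for independent subjects with boundedly many repetitions, nor that it must multiply $\sigma_{fj}^{-2}$ for rare outcomes. Finally, the bounds concern the edge probabilities. No uniform statement is made about the leaf probabilities of a growing tree.

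\section*{Appendix}

\subsection*{Two auxiliary results}

The first lemma is the usual exponential inequality for martingales.

\begin{lemma}\label{lemExp}
Let $d_1,d_2,\dots$ be adapted to a filtration $(\mathcal H_i)$, with almost surely finitely many non-zero terms. Suppose that $\E(e^{\lambda d_i}\mid\mathcal H_{i-1})\le e^{\lambda^2w_i}$ for $|\lambda|\le1/b$, where $w_i\ge0$ is $\mathcal H_{i-1}$-measurable. Then, for $w,x>0$,
\[
\Prob\Big\{\Big|\sum_i d_i\Big|>2\sqrt{wx}+bx,\ \sum_i w_i\le w\Big\}\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
The products of $\exp(\pm\lambda d_i-\lambda^2w_i)$ are supermartingales. By Fatou's lemma and Markov's inequality, $\Prob(\pm\sum d_i>\lambda w+x/\lambda,\ \sum w_i\le w)\le e^{-x}$ for $0<\lambda\le1/b$. Take $\lambda=\min(\sqrt{x/w},1/b)$.
\end{proof}

The second is a multinomial version of Tusn\'ady's lemma.

\begin{lemma}\label{lemBlock}
Let $\xi_1,\dots,\xi_m$ be independent outcomes with distribution $\bth$, and let $U$ be an independent uniform variable. There is a measurable map $h_m$ such that $\bet=h_m(\xi_1,\dots,\xi_m,U)$ is $\mathcal N(\boldsymbol0,\mathbf I_{J-1})$, and $e_j=\sum_{i=1}^m\chi_j(\xi_i)-\sqrt m\,\eta_j$ satisfies
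\[
\E\exp(\lambda e_j)\le\exp(C\lambda^2/\sigma_j^2),\qquad|\lambda|\le\sigma_j/C .
\]
\end{lemma}

\begin{proof}
Let first $B\sim Bin(m,p)$, $0<p<1$, be the quantile transform of a standard normal variable $\eta$, and let $s^2=mp(1-p)$. It will be shown that
\begin{equation}\label{tusnady}
|B-mp-s\eta|\le1+\eta^2 .
\end{equation}
This is trivial for $m=0$. For $m\ge1$ and $y\in[0,m]$, put
\[
H(y)=y\log\frac y{mp}+(m-y)\log\frac{m-y}{m-mp},\qquad g(y)=\operatorname{sgn}(y-mp)\sqrt{2H(y)} .
\]
The inequality of Alfers and Dinges, in the form proved by Zubkov and Serov (2013), states that
\[
\Prob(B\le k-1)\le\Phi(g(k))\le\Prob(B\le k),\qquad k=1,\dots,m-1,
\]
where $\Phi$ is the standard normal distribution function. Let $y=g^{-1}(\eta)$, with $y=0$ if $\eta<g(0)$ and $y=m$ if $\eta>g(m)$. The inequality gives $|B-y|\le1$.

Since $1/H''(u)=u(1-u/m)$ is $1$-Lipschitz, Taylor's formula at $mp$ yields $y-mp=\tilde s\,g(y)$ for some $\tilde s>0$ with $|\tilde s^2-s^2|\le|y-mp|$. Therefore,
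\[
|y-mp-s\,g(y)|=|g(y)|\,|\tilde s-s|\le|g(y)|\,|y-mp|/\tilde s=g(y)^2 .
\]
This proves (\ref{tusnady}) when $g(y)=\eta$. If $\eta>g(m)$, then $m-mp-s\eta\le g(m)^2\le\eta^2$, and $s\eta\le s^2+\eta^2\le m-mp+\eta^2$. The case $\eta<g(0)$ is symmetric.

Now take independent standard normal $\eta_1,\dots,\eta_{J-1}$. Starting from $N_1=m$, let $B_j$ be the $Bin(N_j,\pi_j)$ quantile transform of $\eta_j$, and let $N_{j+1}=N_j-B_j$. Then $(B_1,\dots,B_{J-1},N_J)$ is $Mult(m,\bth)$, and $N_j\sim Bin(m,\Theta_j)$. With these counts, $\sum_i\chi_j(\xi_i)=(B_j-\pi_jN_j)/\sigma_j$, so (\ref{tusnady}) gives
\[
\sigma_j|e_j|\le1+\eta_j^2+|\eta_j|\,\big|\sqrt{N_j}-\sqrt{m\Theta_j}\big| .
\]
Proposition~\ref{propSubjects} with $r=1$ gives $\E\exp\{(\sqrt{N_j}-\sqrt{m\Theta_j})^2/3\}\le2$. Hence $\E\exp(\sigma_j|e_j|/C)\le2$. Because $\E e_j=0$, the stated bound follows by expanding the exponential. Finally, let $h_m$ use $U$ to draw $\bet$ from its conditional distribution given the counts.
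\end{proof}

\subsection*{Proof of Theorem \ref{thOne}}

The argument is written for a fixed floret $f$ of a design that may contain other florets, so that it can be used again for Theorem~\ref{thMulti}. The index $f$ is omitted.

\medskip
\noindent\textit{Step 1: construction.}
After a leaf is reached, continue forever with \textit{virtual} experiments, taking the florets in cyclic order. The experiments on the path itself are called \textit{real}. Let $\xi_t$ be the outcome of the $t$-th experiment, and attach to it an independent uniform variable $U_t$. Let $\cG_t$ be generated by the first $t$ pairs $(\xi_i,U_i)$.

The floret of experiment $t$, and whether it is real, are $\cG_{t-1}$-measurable. Conditioning just before each successive experiment of floret $f$ gives the optional skipping property:
\begin{quote}
$(*)$ After any finite stopping time $T$, the pairs $(\xi_t,U_t)$ at the successive experiments of floret $f$ are independent of each other and of $\cG_T$. Each consists of an outcome with distribution $\bth$ and an independent uniform variable.
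\end{quote}

Put $T_0=0$. Given the stopping time $T_k$, let $Y_k$ be the number of real experiments of floret $f$ after $T_k$, and let
\[
V_k=\E(Y_k\mid\cG_{T_k}),\qquad m_k=\lfloor V_k/2\rfloor+1 .
\]
\textit{Block} $k$ consists of the next $m_k$ experiments of floret $f$, real or virtual, and $T_{k+1}$ is the time of the last of them. Let $\bet_k$ be the result of applying $h_{m_k}$ to the outcomes of block $k$ and to $U_{T_{k+1}}$. By $(*)$, the vector $\bet_k$ is standard normal and independent of $\cG_{T_k}$. It is also $\cG_{T_{k+1}}$-measurable. Thus the $\bet_k$ are independent, and
\begin{equation}\label{defZeta}
\bze=\sum_{k=0}^\infty2^{-(k+1)/2}\bet_k\sim\mathcal N(\boldsymbol0,\mathbf I_{J-1}).
\end{equation}

Fix $j$ with $\kappa_j\le1/2$. Put $\delta=\rho+\sigma_j^{-2}$ and $K=\lceil\log_2(n/\delta)\rceil$, so that $n2^{-K}\le\delta$ and $K\le C\log(1/\kappa_j)$. Let $W_k=|\sqrt{Y_k}-\sqrt{V_k}|$. Definition~\ref{defDispersion}, applied at the node reached at time $T_k$, gives
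\begin{equation}\label{Wk}
\E\big(e^{W_k^2/\rho}\mid\cG_{T_k}\big)\le2 .
\end{equation}
If a leaf has already been reached, then $W_k=0$.

\medskip
\noindent\textit{Step 2: the block lengths.}
For $y,v\ge0$,
\begin{equation}\label{sqrtIneq}
\big|\sqrt{(y-v/2)^+}-\sqrt{v/2}\big|\le(1+\sqrt2)\,\big|\sqrt y-\sqrt v\big| .
\end{equation}
Indeed, for $y\ge v/2$ the radicands differ by $y-v$ on both sides, and $\sqrt y+\sqrt v\le(1+\sqrt2)(\sqrt{y-v/2}+\sqrt{v/2})$. As $y$ decreases below $v/2$, the left side stays constant and the right side grows.

Real experiments precede virtual ones, so $Y_{k+1}=(Y_k-m_k)^+$. Since $|m_k-V_k/2|\le1$, inequality (\ref{sqrtIneq}) implies
\[
\big(\sqrt{Y_{k+1}}-\sqrt{V_k/2}\big)^2\le\big(1+(1+\sqrt2)W_k\big)^2\le2+12W_k^2 .
\]
Let $\varepsilon_k=\sqrt{V_{k+1}}-\sqrt{V_k/2}$. For $a\ge0$, the function $y\mapsto\exp\{(\sqrt y-a)^2/(12\delta)\}$ is convex. Jensen's inequality given $\cG_{T_{k+1}}$, followed by (\ref{Wk}), yields
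\[
\E\big(e^{\varepsilon_k^2/(12\delta)}\mid\cG_{T_k}\big)\le2e^{1/6}<e .
\]
Therefore, $Q=\sum_{k<K}\varepsilon_k^2$ satisfies $\E e^{Q/(12\delta)}\le e^K$, and
\begin{equation}\label{Qtail}
\Prob\{Q>12\delta(K+x)\}\le e^{-x}.
\end{equation}

Put $a_k=\sqrt{V_k}-\sqrt{n2^{-k}}$. Then $a_0=0$ and $a_{k+1}=a_k/\sqrt2+\varepsilon_k$. By Young's convolution inequality,
\[
\sum_{k\le K}a_k^2\le(1-2^{-1/2})^{-2}Q\le12Q .
\]
The $\cG_{T_k}$-measurable variables $b_k=\sqrt{m_k}-\sqrt{n2^{-k-1}}$ satisfy $|b_k|\le1+|a_k|/\sqrt2$, so $\sum_{k<K}b_k^2\le2K+12Q$.

Next, compare $\cS$ with $L=m_0+\dots+m_{K-1}$. On the one hand,
\[
(\cS-L)^+=Y_K\le\big(W_K+|a_K|+\sqrt\delta\big)^2\le3W_K^2+36Q+3\delta .
\]
On the other hand, $(L-\cS)^+$ is the number of virtual experiments in the first $K$ blocks. If block $k$ contains one, then $V_{k+1}=0$, so $\varepsilon_k^2=V_k/2$ and $m_k\le\varepsilon_k^2+1$. Hence $(L-\cS)^+\le Q+K$. Together with (\ref{Wk}) and (\ref{Qtail}), these bounds give, for $x\ge1$,
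\begin{equation}\label{budget}
\Prob\Big\{\sum_{k<K}b_k^2+|\cS-L|>C\delta(K+x)\Big\}\le3e^{-x}.
\end{equation}

\medskip
\noindent\textit{Step 3: the score.}
Let $X$ be the sum of $\chi_j(\xi_t)$ over the real experiments of floret $f$, and let $X_k$ be the same sum over block $k$. By (\ref{defZeta}), $X-\sqrt n\,\zeta_j=D_1+D_2+D_3-D_4$, where
\begin{align*}
D_1&=X-\sum_{k<K}X_k, & D_2&=\sum_{k<K}\big(X_k-\sqrt{m_k}\,\eta_{kj}\big),\\
D_3&=\sum_{k<K}b_k\eta_{kj}, & D_4&=\sum_{k\ge K}\sqrt{n2^{-k-1}}\,\eta_{kj}.
\end{align*}
Lemma~\ref{lemExp} applies to the first three sums with $b=C\sqrt\delta$ and $w=C\delta(K+x)$, as follows.

First, $D_1=\sum_t\omega_t\chi_j(\xi_t)$, where $\omega_t$ is the indicator that $t$ is a real experiment of floret $f$, minus the indicator that $t$ belongs to the first $K$ blocks. The $\omega_t$ are $\cG_{t-1}$-measurable. Both sets are initial segments of the experiments of floret $f$, so $\sum_t\omega_t^2=|\cS-L|$. Since $|\chi_j|\le\sqrt\delta$ and $e^u\le1+u+u^2$ for $|u|\le1$, one may take $w_t=\omega_t^2$.

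For $D_2$ and $D_3$, use the filtration $(\cG_{T_k})$. In $D_2$, one may take $w_k=C\delta$, by $(*)$ and Lemma~\ref{lemBlock}. In $D_3$, one may take $w_k=b_k^2/2$. The last sum, $D_4$, is centered normal with variance $n2^{-K}\le\delta$. In view of (\ref{budget}), for all $x\ge1$,
\begin{equation}\label{scoreTail}
\Prob\big\{|X-\sqrt n\,\zeta_j|>C\sqrt{\delta x(K+x)}\big\}\le Ce^{-x}.
\end{equation}
By integration, $\E(X-\sqrt n\,\zeta_j)^2\le C\delta K$.

\medskip
\noindent\textit{Step 4: the estimator.}
If $\cS>0$, then $Z_j=\sqrt nX/\cS$. Also, $W_0=|\sqrt\cS-\sqrt n|$. On the event $\{\cS\ge n/4\}$, one has $n/\cS\le4$ and $|n/\cS-1|\le6W_0/\sqrt n$, and therefore
\begin{equation}\label{ratio}
|Z_j-\zeta_j|\le\frac{4|X-\sqrt n\,\zeta_j|+6W_0|\zeta_j|}{\sqrt n}.
\end{equation}

Let $1\le x\le n/(4\delta)$. Outside an event of probability $4e^{-x}$, one has $\zeta_j^2\le2x$ and $W_0^2\le\delta x\le n/4$. The latter implies $\cS\ge n/4$. Now (\ref{scoreTail}) and (\ref{ratio}) prove (i).

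For (ii), $\E W_0^4\le C\delta^2$ by (\ref{Wk}). Thus, by (\ref{ratio}), the event $\{\cS\ge n/4\}$ contributes at most $C\delta K/n$ to $\E(Z_j-\zeta_j)^2$. Its complement has probability at most $2e^{-n/(4\rho)}\le2n^{-2}$. Always, $Z_j^2\le n\delta$, because $Z_j=\sqrt n\sum_l\chi_j(l)\hat\theta_l$. Using the Cauchy--Schwarz inequality for $\zeta_j^2$, the complement contributes at most $C\delta/n$.

Finally, $Z_j^*=X/\sqrt\cS$ also satisfies (\ref{ratio}), because $|\sqrt{n/\cS}-1|\le|n/\cS-1|$. Moreover, $|Z_j^*|\le|Z_j|$ when $\cS<n/4$. This proves (iii). \qed

\subsection*{Proof of Theorem \ref{thLower}}

Martingale counterexamples that are altered according to their current position go back to Bolthausen (1982), and Guo (2024) detects such an alteration with a trigonometric test function. Here the number of remaining experiments is altered, on many scales at once.

\medskip
\noindent\textit{Step 1: the design.}
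Let $R=\lfloor\sqrt\rho\rfloor$, and let $K$ be the largest integer with $100^{4(K+1)}\le m/R^2$. For $m\ge C\rho$, one has $K\ge1$ and $K\ge c\log(2m/\rho)$. Put $\ell_k=100^{K+1-k}R$ for $k=0,\dots,K$. Then $\ell_0^4\le mR^2$ and $\ell_0^2\le10^{-4}m$.

Code the outcomes by $\chi_1=\pm1$. The design has rounds $0,\dots,K$, and $X^{(k)}$ is the sum of all outcomes up to the end of round $k$. Round $0$ has $m$ experiments. Round $k\ge1$ has $\ell_k^2+R\ell_kI_k$ experiments, where
\[
I_k=1\{\cos(X^{(k-1)}/\ell_k)<0\}.
\]
Thus $m\le\cS\le2m$, and $\cS$ varies in an interval of length at most $1.02R\ell_1\le R\sqrt m/1000$.

At a node of round $k$, the length of that round is already determined. For $k=K$, the remaining exposure $Y$ is therefore constant. For $k<K$, it is at least $\ell_{k+1}^2$ and varies in an interval of length at most $1.02R\ell_{k+1}$. Hence $|\sqrt Y-\sqrt{\E_vY}|\le0.51R$, and $\rho$ is a dispersion bound.

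\medskip
\noindent\textit{Step 2: Fourier coefficients.}
Let $X=X^{(K)}$. It will be shown that
\begin{equation}\label{fourier}
\ell_k\,\E\cos(X/\ell_k)\ge R/20,\qquad k=1,\dots,K .
\end{equation}
Fix $k$, and write $\ell=\ell_k$ and $q=\cos(1/\ell)$, so that $1-1/(2\ell^2)\le q\le e^{-1/(2\ell^2)}$. Let $A_i=\E\cos(X^{(i)}/\ell)$ and $\beta_i=-\E\{I_i\cos(X^{(i-1)}/\ell)\}$. Conditioning on the start of round $i$ gives
\[
A_i=q^{\ell_i^2}\big\{A_{i-1}+(1-q^{R\ell_i})\beta_i\big\}.
\]
Since $A_0=q^m>0$,
\[
A_K\ge\sum_{i=1}^K\gamma_i(1-q^{R\ell_i})\beta_i,\qquad\gamma_i=q^{\ell_i^2+\dots+\ell_K^2}.
\]
Here $|\beta_i|\le1$, $1-q^{R\ell_i}\le R\ell_i/(2\ell^2)$ and $\gamma_i\le\exp\{-\ell_i^2/(2\ell^2)\}$. The absolute values of the terms with $i\ne k$ therefore add up to at most
\[
\frac R{2\ell}\Big(\sum_{s\ge1}100^{-s}+\sum_{s\ge1}100^se^{-100^{2s}/2}\Big)\le0.006\,\frac R\ell .
\]

In the term $i=k$, Bernoulli's inequality gives $\gamma_k\ge0.49$. Further, $1-q^{R\ell}\ge1-e^{-R/(2\ell)}\ge0.49R/\ell$, because $R/\ell\le0.01$. Since $\max(-y,0)\ge(y^2-y)/2$ for $|y|\le1$,
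\[
\beta_k\ge\tfrac14+\tfrac14\E\cos(2X^{(k-1)}/\ell)-\tfrac12\E\cos(X^{(k-1)}/\ell).
\]
The length of round $k-1$ is determined at its start and is at least $10^4\ell^2$. Both expectations are thus at most $e^{-5000}$ in absolute value, and $\beta_k\ge0.24$. As $0.49^2\cdot0.24-0.006>0.05$, inequality (\ref{fourier}) follows.

\medskip
\noindent\textit{Step 3: a test function.}
Extend the given coupling of $Z_1$ and $\zeta$ to include the whole path. Let $G=\sqrt n\,\zeta$, $w^2=\E(X-G)^2$, and
\[
\psi(y)=\sum_{k=1}^K\ell_k\cos(y/\ell_k).
\]
Using $e^{-u}\le1/u$ and $n\ge m\ge\ell_0^4/R^2$, one obtains
\[
\E\psi(G)=\sum_k\ell_ke^{-n/(2\ell_k^2)}\le\sum_k2\ell_k^3/m\le R/100 .
\]
By (\ref{fourier}), $\E\psi(X)-\E\psi(G)\ge KR/25$. Similarly, for $1\le i<k$,
\[
\E\sin(G/\ell_i)\sin(G/\ell_k)\le\frac1{n(1/\ell_k-1/\ell_i)^2}\le10^{-4k},
\]
so $\E\psi'(G)^2\le K+1\le2K$. Also, $|\psi''|\le\sum_k1/\ell_k\le1/(99R)$. Taylor's formula at $G$ and the Cauchy--Schwarz inequality give
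\[
\frac{KR}{25}\le\sqrt{2K}\,w+\frac{w^2}{198R},
\]
which forces $w\ge R\sqrt K/40$.

Finally, $\sqrt nZ_1-X=X(n-\cS)/\cS$, and $\E X^2=n\le2m$ by Wald's identity. By Step~1, this difference has $L^2$ norm at most $R/500$. Therefore,
\[
\E(Z_1-\zeta)^2\ge\frac{R^2K}{2500\,n}\ge c\,\frac\rho n\log\frac n\rho .
\]
Because $\rho/n\le\kappa_1^2=(\rho+4)/n\le5\rho/n$, the theorem follows. \qed

\subsection*{Proof of Theorem \ref{thMulti}}

Carry out the construction in the proof of Theorem~\ref{thOne} for every floret, using the same sequence $(\xi_t,U_t)$. This gives stopping times $T_{fk}$, blocks $(f,k)$, standard normal vectors $\bet_{fk}$, and the vectors $\bze_f$ of (\ref{defZeta}). Statements (i)--(iii) were proved there for each floret. It remains to show that the $\bze_f$ are independent. For this, it is enough that all the $\bet_{fk}$ are independent.

Take finitely many pairs $a=(f,k)$ and bounded measurable functions $g_a$. Consider the bounded martingales
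\[
H_a(t)=\E\{g_a(\bet_a)\mid\cG_t\}.
\]
On $\{t\le T_{fk}\}$, one has $H_a(t)=\E g_a(\bet_a)$, because $\bet_a$ is independent of $\cG_{T_{fk}}$. On $\{t\ge T_{fk}\}$, the length $m$ of block $a$ is known. By $(*)$, $H_a(t)$ is then obtained from $g_a\circ h_m$ by inserting the pairs of block $a$ observed up to time $t$ and integrating out the others. Hence $H_a(t)=H_a(t-1)$ unless experiment $t$ belongs to block $a$.

An experiment belongs to only one block, so at most one of these martingales moves at any time. Therefore,
\[
\prod_aH_a(t)-\prod_aH_a(t-1)=\sum_a\{H_a(t)-H_a(t-1)\}\prod_{a'\ne a}H_{a'}(t-1),
\]
and the right side has mean zero. Letting $t\to\infty$ and using bounded convergence, one obtains $\E\prod_ag_a(\bet_a)=\prod_a\E g_a(\bet_a)$. \qed

\subsection*{Proof of Proposition \ref{propMarkov}}

Fix a floret $f$ and a node, and let $x_1,\dots,x_T$ be the florets of the remaining experiments. Put $I_t=1\{x_t=f\}$, $Y=\sum_tI_t$ and $\mu=\E Y$. One may assume $\mu>0$. Let $r=11\tau$ and $|\lambda|\le1/r$, and define
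\[
\phi_t(x)=\E\Big\{\exp\Big(\lambda\sum_{s=t}^TI_s\Big)\,\Big|\,x_t=x\Big\}.
\]
For $t+\tau\le T$,
\[
\phi_t(x)=\sum_yP^\tau(x,y)\,u(x,y)\,\phi_{t+\tau}(y),
\]
where $u(x,y)$ lies between $1$ and $e^{\lambda\tau}$. The ratio of any two values of $u$ is below $4/3$.

By backward induction, $\max\phi_t\le2\min\phi_t$ for all $t$. This is clear for $t>T-\tau$. If $\phi_{t+\tau}$ takes values in $[a,2a]$, then the values of $P^\tau\phi_{t+\tau}$ are at least $a$ and differ by at most $a/2$. The ratio of two values of $\phi_t$ is then at most $\frac43\cdot\frac32=2$.

Let $\Prob_\lambda$ be the probability measure with density proportional to $e^{\lambda Y}$. Under it, $(x_t)$ is a Markov chain with $\tau$-step transition probabilities
\[
P^\tau(x,y)\,u(x,y)\,\phi_{t+\tau}(y)/\phi_t(x)\ge\tfrac38P^\tau(x,y).
\]
Any two rows of this matrix are at total variation distance at most $13/16$. The largest such distance is submultiplicative, so for $s\le t$,
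\[
\mathrm{Cov}_\lambda(I_s,I_t)\le(13/16)^{\lfloor(t-s)/\tau\rfloor}\,\E_\lambda I_s .
\]
Summing, $\mathrm{Var}_\lambda Y\le(32\tau/3)\E_\lambda Y\le r\E_\lambda Y$. This means that $\Lambda(\lambda)=\log\E e^{\lambda Y}$ satisfies $\Lambda''\le r\Lambda'$. Integrating twice from $0$, in either direction, gives
\[
\Lambda(\lambda)\le\mu(e^{r\lambda}-1)/r\le\lambda\mu+r\mu\lambda^2 .
\]

By Lemma~\ref{lemExp} with a single term, $|Y-\mu|\le2\sqrt{r\mu z}+rz$ outside an event of probability $2e^{-z}$, for every $z>0$. This implies $|\sqrt Y-\sqrt\mu|\le3\sqrt{rz}$. Indeed, $\sqrt Y\le\sqrt\mu+\sqrt{rz}$, while $\sqrt\mu-\sqrt Y$ is at most $|Y-\mu|/\sqrt\mu\le3\sqrt{rz}$ if $rz\le\mu$, and at most $\sqrt\mu\le\sqrt{rz}$ otherwise. As in (\ref{integrate}), $27r=297\tau$ is a dispersion bound. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
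\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Agresti, A. (2002). \textit{Categorical data analysis} (2nd ed.). Wiley.

Anderson, T. W., \& Goodman, L. A. (1957). Statistical inference about Markov chains. \textit{Ann. Math. Statist.}, 28, 89--110.

Aronow, P. M., \& Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. \textit{Discrete Comput. Geom.}, 10, 411--420.

Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \textit{Ann. Probab.}, 10, 672--688.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \textit{Probab. Theory Related Fields}, 178, 827--860.

Bonis, T. (2026). Wasserstein rates in the multivariate martingale central limit theorem. arXiv:2612.18228.

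Chernozhukov, V., Chetverikov, D., \& Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \textit{Ann. Probab.}, 45, 2309--2352.

Courtade, T. A., Fathi, M., \& Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 55, 777--790.

Dedecker, J., Merlev\`ede, F., \& Rio, E. (2022). Rates of convergence in the central limit theorem for martingales in the non stationary setting. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 58. arXiv:2101.06956.

Duarte, E., Marigliano, O., \& Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \textit{Bernoulli}, 27, 135--154.

Fan, X., \& Ma, X. (2020). On the Wasserstein distance for a martingale central limit theorem. arXiv:2005.00814.

Fang, X., \& Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \textit{Ann. Appl. Probab.}, 34. arXiv:2009.00339.

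Fang, X., Koike, Y., \& Su, Z.-Y. (2026). Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.

Fang, X., Su, Z.-Y., Wang, J., \& Wang, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

G\"orgen, C., Leonelli, M., \& Marigliano, O. (2022). The curved exponential family of a staged tree. \textit{Electron. J. Stat.}, 16. arXiv:2010.15515.

Guo, X. (2024). On the rate of convergence of the martingale central limit theorem in Wasserstein distances. arXiv:2407.16980.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., \& Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \textit{Proc. Natl. Acad. Sci. USA}, 118(15).

Klimova, A., \& Rudas, T. (2025). On the analysis of sequential designs without a specified number of observations. arXiv:2507.02580.

Knight, F. B. (1971). A reduction of continuous square-integrable martingales to Brownian motion. \textit{Lecture Notes in Math.}, 190, 19--31.

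Koml\'os, J., Major, P., \& Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \textit{Z. Wahrsch. Verw. Gebiete}, 32, 111--131.

Melfi, V. F., \& Page, C. (2000). Estimation after adaptive allocation. \textit{J. Statist. Plann. Inference}, 87, 353--363.

Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

Srikant, R. (2024). Rates of convergence in the central limit theorem for Markov chains, with an application to TD learning. arXiv:2401.15719.

Su, Z., Banerjee, I., \& Klabjan, D. (2025). Central limit theorems for transition probabilities of controlled Markov chains. arXiv:2508.01517.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \textit{Probab. Theory Related Fields}, 170, 821--845.

Zubkov, A. M., \& Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. \textit{Theory Probab. Appl.}, 57, 539--544. arXiv:1207.3838.

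\endgroup

\end{document}
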